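# The Optimal False Positive Exponent of Large Elephant Filters via the Cell-Probe Model

Claude

*Autonomous unpublished manuscript*

***Abstract*— An on-line filter has to report the flows that send $K$ packets within a window (elephants), and as few other flows as possible. The algorithm of Chabchoub, Fricker and Mohamed does so by incrementing one counter among $d$ for each packet, as in the supermarket model. This paper determines how far any algorithm can lower the false positive probability. Consider a long window of one-packet flows and a proportional number of memory cells of fixed size. Suppose that a packet writes at most $q$ cells, that the mean number of reads per packet is bounded, and that an elephant is caught with probability $3/4$. Then the false positive probability is at least $\exp(-O((q+1)^K))$, whatever the hashing scheme, the update rule and the refreshment mechanism. Under ideal hashing and at a small enough constant load, a cascade of tables attains the base $q+1$. If packets come in batches of size at most $s$, a fixed fraction having size $s$, the base becomes $(qs+1)^{1/s}$. With one write per packet and one-packet flows, the optimal exponent thus grows like $2^K$. The mean-field fixed points of the supermarket algorithm, with a filling threshold of at most one half, give $d^{K/d}$.**

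## I. Introduction

A monitor on a fast link can afford only a few memory accesses per packet, and it cannot keep a record of every flow. It must still identify the *elephants*, the flows with at least $K$ packets, among a much larger number of short flows, the *mice*. The usual solution is a small hashed memory shared by all flows. Sharing causes *false positives*: a mouse may find the traces of other mice and be declared an elephant.

Estan and Varghese [1] introduced multistage filters of counters for this task. Azzana *et al.* [2] decrement the positive counters whenever their proportion reaches a threshold $r$, and this refreshment mechanism is analyzed in [3]. Chabchoub, Fricker and Mohamed [4] then proposed a version in which a packet changes only one counter, the smallest of the $d$ counters of its flow. The flow is declared when all of them reach $C=K/d$. For mice of size one, they show that a large filter follows the equations of the supermarket model [5], [6] between refreshments. These equations have doubly exponential tails, and the resulting false positive probability is $\exp(-\Theta(d^{K/d}))$ for $d\ge2$ and $r\le1/2$ (see Section IV).

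One may try to do better by breaking ties differently, storing fingerprints, choosing addresses adaptively, or reorganizing the memory in the background. The lower bounds known to us do not say how much can be gained. Those of Azar *et al.* [7] and Vöcking [8] concern the placement of balls in urns, and a filter need not store loads at all. Those of Carter *et al.* [9] and Naor and Yogev [10] concern the space needed for approximate membership, which is essentially the case $K=2$. Larsen, Nelson and Nguyen [11] bound the update time for heavy hitters, but for non-adaptive algorithms on streams with deletions. Jayaram, Woodruff and Zhou [12] bound the total number of state changes of a streaming algorithm, rather than its error as a function of $K$.

The aim of this paper is to answer the question in a version of the cell-probe model [13], where only memory accesses are counted. The memory has $m$ cells of $b$ bits and the window has $n$ packets. A packet writes at most $q$ cells, and on average at most $A\ge4q$ cells are read per packet. An elephant must be caught with probability $3/4$. The main result is that, for mice of size one, ideal hashing, a fixed load $n/m\le2^{-8}q^{-2}$ and $m$ large, the smallest false positive probability $\varepsilon^*$ satisfies

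$$\log\frac1{\varepsilon^*}=\big((q+1)^{K-1}-1\big)\Big(b+\log\frac mn+O(\log A)\Big).$$

The implied constant is absolute, and logarithms are in base 2 throughout. The lower bound on $\varepsilon^*$ holds at every load. Thus the number of writes alone fixes the base of the exponent. Wider cells, more memory and more reads only change the factor in front. Both bounds extend to the batch model of [4] for longer mice of bounded size.

The key idea is to turn an elephant into a mouse one packet at a time. We show that replacing the first packet of a flow by an unrelated mouse can reduce the probability of a later event only from $p$ to about $p^{q+1}$. The proof combines a replay argument, in the spirit of the information transfer method of Pătraşcu and Demaine [14], with a count of accepted sets as in [9].

The matching algorithm builds on known ideas. Serial filters appear in [1], and cascades of Bloom filters are used in genome assembly [15]. The repeated squaring of the load along a cascade is that of multilevel hashing [16]. What is new is the lower bound, the optimality of the cascade, and its version for batches.

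Section II describes the model and proves the lower bound. Section III analyzes the cascade. Section IV compares the optimum with the supermarket algorithm.

## II. The cell-probe model of a filter

### A. Description of the model

Each flow has a *label*, which stands for its header and all its hash values. The labels of distinct flows are independent, with a common distribution $\mu$ on a finite set. In this section $\mu$ is arbitrary.

A filter consists of $m$ cells of $b$ bits and a *controller*. The state of the controller may have any size. It includes a clock and a random seed, independent of the labels, from which all random choices are made. A packet is processed in two phases.

1) The packet knows its label and the state of the controller. It reads cells adaptively, writes at most $q$ cells, and sends a message of $q$ bits to the controller. It may also *declare* its flow.

2) The controller receives the message, but not the label. It reads and writes any cells and updates its state.

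The *state of the filter* is the content of the cells together with the state of the controller. The list of declared flows is an output and is not read. Using this list to skip declared flows, as in [4], does not affect what happens up to the first declaration of a flow among one-packet mice.

The algorithm of [4] has $q=1$ and $b=\lceil\log(C+1)\rceil$. Its message tells whether a null counter has become positive, and the controller performs the refreshments. A refreshment reads $m$ cells and removes at least $rm$ units, so in the long run there are at most $d+1/r$ reads per packet. The conservative update of [1], [2] has $q=d$.

Fix $K\ge2$ and a *window* of $n$ consecutive positions. The traffic before the window is fixed and consists of other flows. Three quantities describe the filter.

- When the window holds $n$ mice of size one, $\varepsilon n$ is the mean number of them that are declared.
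- For the same traffic, $an$ is the mean number of reads during the window, by the packets and the controller together.
- Let $K$ of these mice be replaced by the packets of one new flow. Then $\gamma$ is the probability that this flow is declared, minimized over the choice of the $K$ positions.

We write $\Gamma=1+a+m/n$.

### B. A lower bound

*Proposition 1:* Let

$$\varepsilon_0=\left(\frac{\gamma^2}{2^{b+17}\,\Gamma}\right)^{(q+1)^{K-1}-1}.$$

If $n\varepsilon_0\ge2\log n+5$, then $\varepsilon\ge\varepsilon_0$.

The condition holds for all large $n$ when $K$, $q$, $b$ are fixed and $\Gamma$, $1/\gamma$ are bounded.

*Proof:* The result follows by iterating a comparison between a flow that has sent one packet and a flow that has sent none.

Consider a block of $\ell$ consecutive mice with labels $F_1,\dots,F_\ell$. Let $F$ be one more independent label. Let $X$ be the state of the filter at the end of the block. Let $Z$ be a random variable such that the pair formed by $Z$ and the state at the start of the block is independent of $(F,F_1,\dots,F_\ell)$. Let $T$ be uniform on $\{1,\dots,\ell\}$ and independent of all these variables. Finally, let $R$ be $m+q\ell$ plus the number of reads during the block.

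*Lemma 1:* Put $c=2^{b+7}\mathbb E(R)/(q\ell)$. For every measurable set $\mathcal E$,

$$\mathbb P\big((F_T,X,Z)\in\mathcal E\big)\le\Big(c^q\,\mathbb P\big((F,X,Z)\in\mathcal E\big)\Big)^{\frac1{q+1}}+\frac{2\log\ell+5}{\ell}.\tag{1}$$

*Proof:* For a state $\xi$, let $\mathcal E_\xi=\{f:(f,\xi,Z)\in\mathcal E\}$. Define

$$N=\#\{i\le\ell:F_i\in\mathcal E_X\},\qquad\beta=\mu(\mathcal E_X).$$

The two probabilities in (1) are $\mathbb E(N)/\ell$ and $\mathbb E(\beta)$. They are compared in three steps.

1) *A few packets can lead to only a few states.* Fix a set $I$ of $k\ge1$ positions in the block, the initial state, and the labels outside $I$. Let $x\ge q\ell$. We claim that, on the event $\{R\le x\}$, the state $X$ belongs to a list that does not depend on $(F_i)_{i\in I}$ and has size at most

$$\left(\frac{2^{b+1}ex}{qk}\right)^{qk}.\tag{2}$$

An observer replays the block on a private copy of the initial state. He executes the controller and the packets outside $I$, skips the packets of $I$, and finishes by reading all $m$ cells. He is given the following advice:

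- the $k$ messages sent by the packets of $I$;
- the ranks, among his own reads, of those at which his copy of the cell differs from the true memory;
- the true content of the cell at each of these reads, with which he corrects his copy.

By induction on the operations, each of his reads returns the true value. He therefore makes the true writes, follows the true states of the controller, and obtains $X$.

A cell of his copy can become wrong only when a packet of $I$ writes it, and a correction makes it right again. Hence there are at most $qk$ corrections. He makes at most $R\le x$ reads, so the number of possible values of the advice is at most

$$2^{qk}\sum_{i=0}^{qk}\binom{\lfloor x\rfloor}{i}2^{bi}.$$

Since $\lfloor x\rfloor\ge qk$, this is at most (2).

2) *Many labels cannot fall in a small set.* Suppose that $N=k$, $R\le x$ and $\beta\le y$. Then there are a set $I$ of size $k$ and a state $\xi$ in its list such that $\mu(\mathcal E_\xi)\le y$ and $F_i\in\mathcal E_\xi$ for all $i\in I$.

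For a given $I$, condition on $Z$, the initial state and the labels outside $I$. The list is then fixed, and the labels in $I$ are still independent with distribution $\mu$. A union bound, with $\binom\ell k\le(e\ell/k)^k$, gives

$$\mathbb P(N=k,\ R\le x,\ \beta\le y)\le\left[\frac{e\ell}k\left(\frac{2^{b+1}ex}{qk}\right)^qy\right]^k.$$

The right-hand side equals $2^{-k}$ for

$$y=y(k,x)=\frac1{2e}\left(\frac k\ell\right)^{q+1}\left(\frac{q\ell}{2^{b+1}ex}\right)^q.$$

3) *Averaging.* Let $J=\lceil\log\ell\rceil$ and $x_j=2^j\mathbb E(R)$ for $0\le j\le J$. Let $B$ be the union of $\{R>x_J\}$ and of the events

$$\{N=k,\ R\le x_j,\ \beta\le y(k,x_j)\},\qquad1\le k\le\ell,\quad0\le j\le J.$$

By Markov's inequality and step 2,

$$\mathbb E(N\mathbf 1_B)\le\ell\,2^{-J}+(J+1)\sum_{k\ge1}k2^{-k}\le2\log\ell+5.$$

Outside $B$, take the least $j$ with $R\le x_j$. Then $x_j\le\mathbb E(R)+2R$, and either $N=0$ or $\beta>y(N,x_j)$. In both cases

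$$\frac N\ell\le(2e\beta)^{\frac1{q+1}}\left(\frac{2^{b+1}e\,(\mathbb E(R)+2R)}{q\ell}\right)^{\frac q{q+1}}.$$

Hölder's inequality yields

$$\frac{\mathbb E(N\mathbf 1_{B^c})}{\ell}\le\big(2e\,\mathbb E(\beta)\big)^{\frac1{q+1}}\left(\frac{6e\,2^b\,\mathbb E(R)}{q\ell}\right)^{\frac q{q+1}}.$$

As $2e(6e)^q\le(12e^2)^q\le2^{7q}$, the lemma follows. ∎

We return to Proposition 1. Its hypothesis implies $n\ge2^K$. Take $K$ successive blocks in the window, of lengths

$$\ell_t=\lfloor n2^{-t}\rfloor\ge n2^{-t-1},\qquad1\le t\le K.$$

Choose independent uniform positions $T_1,\dots,T_K$, one in each block. For $t\le h$, consider the traffic in which $T_t,\dots,T_h$ carry one flow and all other positions carry mice. Let $p_{t,h}$ be the probability that the packet at $T_h$ declares its flow.

By the definition of $\gamma$, we have $\sum_{h\le K}p_{1,h}\ge\gamma$. So some $h$ satisfies

$$p_{1,h}\ge\gamma\,2^{-(K-h+1)}.$$

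Fix this $h$ and write $p_t=p_{t,h}$.

Let $t<h$. Up to the end of block $t$, the two traffics defining $p_t$ and $p_{t+1}$ both have the distribution of the mice traffic. After that block, they differ only in the label used at $T_{t+1},\dots,T_h$. In the first it is the label of a uniformly chosen packet of block $t$, and in the second it is a fresh label.

Let $Z$ consist of $T_{t+1},\dots,T_h$ and of the labels of the later mice. In both traffics, the declaration at $T_h$ is the same function of that label, of $X$ and of $Z$. Lemma 1 therefore applies to block $t$, with

$$c\le2^{b+7}\Big(1+\frac{an+m}{\ell_t}\Big)\le2^{b+8+t}\Gamma.$$

Since $2^{q+1}\le4^q$, it gives

$$p_t\ge\frac{2(2\log\ell_t+5)}{\ell_t}\quad\Longrightarrow\quad p_{t+1}\ge\frac{p_t^{\,q+1}}{(2^{b+10+t}\,\Gamma)^q}.\tag{3}$$

Define an increasing sequence by

$$z_1=\log(1/\gamma)+K-h+1,\qquad z_{t+1}=(q+1)z_t+q(b+10+t+\log\Gamma).$$

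Put $L_j=(q+1)^{j-1}$. Then

$$\sum_{t=1}^{h-1}q(q+1)^{h-1-t}=L_h-1,\qquad\sum_{t=1}^{h-1}t\,q(q+1)^{h-1-t}=\sum_{j=2}^h(L_j-1)\le2(L_h-1).$$

Moreover $(K-h+1)L_h\le L_K$. Consequently

$$z_h\le L_K\big(1+\log(1/\gamma)\big)+(L_K-1)(b+12+\log\Gamma).$$

Using $L_K\le2(L_K-1)$ and $K+1\le3(L_K-1)$, we obtain

$$2^{-z_h}\ge2^{K+1}\varepsilon_0.\tag{4}$$

We now check that $p_t\ge2^{-z_t}$ for all $t\le h$. This holds for $t=1$. If it holds for some $t<h$, then (4) and the hypothesis give

$$p_t\ge2^{K+1}\,\frac{2\log n+5}n\ge\frac{2(2\log\ell_t+5)}{\ell_t},$$

and (3) proves it for $t+1$.

Finally, $p_h$ is the probability that a uniformly chosen mouse of block $h$ is declared in the mice traffic. Hence $\varepsilon\ge\ell_hp_h/n\ge2^{-K-1}2^{-z_h}\ge\varepsilon_0$. ∎

### C. General mice size distribution

As in [4, Section II-G], longer mice are modeled by batches. Each position now holds a batch of consecutive packets of one flow. The sizes form an arbitrary fixed sequence, for instance a realization of independent random sizes. A batch of size $S$ is processed at once, as a packet was, with $qS$ in place of $q$.

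A mouse occupies one position. An elephant occupies any set of positions of the window with total size at least $K$, and $\gamma$ is minimized over these sets. The quantities $n$, $a$ and $\varepsilon$ now refer to batches.

*Proposition 2:* Suppose that a proportion at least $\theta>0$ of the batches in the window have size $s$, where $s<K$. Let

$$\varepsilon_1=\theta\left(\frac{\theta\gamma^2}{2^{b+17}\,\Gamma}\right)^{(qs+1)^{\lceil K/s\rceil-1}-1}.$$

If $n\varepsilon_1\ge2\log n+5$, then $\varepsilon\ge\varepsilon_1$.

*Proof:* Regard the batches of size $s$ as packets, each writing at most $qs$ cells. Put the labels of the other mice in the seed, and let the controller process these mice itself.

This defines a filter as in Section II-A. Its window has length $n'$ with $\theta n\le n'\le n$, and its value of $\Gamma$ is at most $\Gamma/\theta$. It declares a flow of $\lceil K/s\rceil$ such packets with probability at least $\gamma$. Its value of $\varepsilon_0$ is thus at least $\varepsilon_1/\theta$, and the hypothesis of Proposition 1 holds. On average, at least $n'\varepsilon_1/\theta\ge n\varepsilon_1$ mice are therefore declared. ∎

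## III. The cascade filter

### A. Description of the algorithm

For mice of size one, the algorithm has $K-1$ successive stages of $q$ tables. A packet looks for the first stage that does not recognize its flow, and records the flow there. If there is no such stage, the flow is declared. When a proportion $\alpha$ of the mice reach a stage, its tables have a load of order $\alpha$. So a proportion of order $\alpha^{q+1}$ reach the next stage, which matches Lemma 1.

We define the algorithm directly for batches of size at most $s$, where $K\ge2s$ is a multiple of $s$. The case above is $s=1$.

Time is divided into *periods* of $n$ positions, and the memory into two halves, initially empty. The halves are used in turn. At the start of a period the controller erases one half, which then receives all the writes of that period. Thus nothing written during a window of $n$ positions is erased before that window ends.

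There are *levels* $0,\dots,K-1$. For $t\ge0$ and $1\le S\le s$ with $t+S<K$, the *stage* $(t,S)$ leads from level $t$ to level $t+S$. It consists of $qS$ tables. Each of these tables has

$$m_t=\left\lfloor\frac{2^{-t}m}{4qs^2}\right\rfloor$$

cells in each half. At most $qs^2$ tables leave a level, so at most $m$ cells are used.

Hashing is ideal. For each table, a flow has a uniform address and a uniform fingerprint in $\{1,\dots,2^b-1\}$, and all these values are independent. An empty cell contains $0$.

A flow *passes* a stage if, in every table of the stage, its fingerprint is at its address in at least one half. Every flow *reaches* level $0$. It reaches level $t+S$ if it reaches level $t$ and passes stage $(t,S)$.

A batch of size $S$ computes the highest level $t$ that its flow reaches, examining only the stages that leave reached levels. If $t+S\ge K$, it declares the flow. Otherwise it writes its fingerprints in the $qS$ tables of stage $(t,S)$, overwriting the previous contents.

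### B. False positives and missed elephants

*Proposition 3:* Fix $q$, $b$, $s$, $K$ as above and $0<\rho\le2^{-8}q^{-2}s^{-5}$. Let $n=\lfloor\rho m\rfloor$ and $\zeta=2^{8-b}qs^2\rho$. For all large $m$, every sequence of sizes in $\{1,\dots,s\}$ and every window preceded only by mice, the cascade satisfies

$$\varepsilon\le\zeta^{(qs+1)^{K/s-1}-1},\qquad a\le4qs^2,\qquad\gamma\ge1-48q^2s^5\rho>\frac34.$$

If $s=b=1$, then $\gamma=1$, whatever the rest of the traffic.

*Proof:* Note that $\zeta\le1/2$. Take $m$ large enough that $m_t\ge2^{-t}m/(8qs^2)$ for all $t<K$, and set

$$\Lambda_t=(qs+1)^{t/s},\qquad\alpha_t=2^{-t}\zeta^{\Lambda_t-1}.$$

1) *Levels reached by mice.* Consider a traffic of mice in which some positions may be empty. We show that each mouse reaches level $t$ with probability at most $\alpha_t+o(1)$, uniformly in its position and in the traffic.

Call a position *$t$-good* if each level $u<t$ has been reached by at most $2n\alpha_u$ mice in the previous period, and by at most $2n\alpha_u$ mice so far in the current one. This property depends only on the past.

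At such a position, a table leaving level $u<t$ holds at most $4n\alpha_u$ records in the two halves together. Given the past, a new mouse finds its fingerprint in this table with probability at most

$$\frac{4n\alpha_u}{m_u(2^b-1)}\le\frac{\zeta^{\Lambda_u}}4.$$

Given the past, these events are independent for different tables. In particular, passing a stage that leaves level $u$ is independent of reaching level $u$.

Bernoulli's inequality gives $(1+qs)^{S/s}\le1+qS$ for $S\le s$, so $(1+qS)\Lambda_{u-S}\ge\Lambda_u$. Starting from $\alpha_0=1$, an induction on $u\le t$ shows that the mouse reaches level $u$ with conditional probability at most

$$\sum_{S=1}^{\min(s,u)}\alpha_{u-S}\left(\frac{\zeta^{\Lambda_{u-S}}}4\right)^{qS}\le\sum_{S\ge1}2^{-u-S}\zeta^{\Lambda_u-1}=\alpha_u.$$

Hence, in one period, the number of mice that arrive at a $t$-good position and reach level $t$ is stochastically dominated by a binomial variable with parameters $n$ and $\alpha_t$.

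Let $B_{t,j}$ be the event that more than $2n\alpha_t$ mice of period $j$ reach level $t$. It is empty before the first period. By Chernoff's bound,

$$\mathbb P(B_{t,j})\le e^{-n\alpha_t/3}+\sum_{u<t}\big(\mathbb P(B_{u,j})+\mathbb P(B_{u,j-1})\big).$$

By induction on $t$, these probabilities tend to $0$ uniformly in $j$. So every position is $t$-good with probability $1-o(1)$, which proves the claim.

2) *False positives and reads.* A declared mouse has reached a level $t\ge K-s$. Since $K-s\ge1$,

$$\sum_{t=K-s}^{K-1}\alpha_t<\zeta^{\Lambda_{K-s}-1}.$$

Each reached level costs at most $2qs^2$ reads, the controller reads nothing, and $\sum_{t<K}\alpha_t<2$. Both inequalities are strict, so they absorb the terms $o(1)$. This gives the bounds on $\varepsilon$ and $a$.

3) *Elephants.* Fix the positions of an elephant, and first run the algorithm with these positions empty. Consider the periods that meet the window, together with the one before them. There are at most three. In a table leaving level $t$, call an address *used* if it belongs to a mouse of these periods that reaches level $t$.

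The addresses of the elephant are independent of this run. By step 1, the probability that one of them is used is at most

$$\sum_{t<K}qs^2\,\frac{3n\alpha_t}{m_t}+o(1)\le24q^2s^4\rho\sum_{t<K}\zeta^{\Lambda_t-1}+o(1).$$

As $\Lambda_t-1\ge\lfloor t/s\rfloor$, the last sum is smaller than $2s$. For large $m$, the probability is thus at most $48q^2s^5\rho$.

Suppose that none of its addresses is used, and put the elephant back. By induction on the positions, the mice behave as before until the end of the window, because they access only used addresses. The elephant therefore sees exactly its own records, and none of them is lost. After batches of sizes $S_1,\dots,S_j$ with sum below $K$, its highest level is $S_1+\dots+S_j$. It is declared as soon as this sum reaches $K$.

If $s=b=1$, there is only one fingerprint, so overwriting destroys nothing. A packet that does not declare its flow then writes a stage that this flow has not yet written in the window. There are only $K-1$ stages, so one of the $K$ packets declares it. ∎

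### C. The optimal exponent

*Corollary 1:* Under the assumptions of Proposition 3, fix $A\ge4qs^2$ and $\theta>0$. Suppose that a proportion at least $\theta$ of the batches in the window have size $s$. Let $\varepsilon^*$ be the infimum of $\varepsilon$ over all filters with $a\le A$ and $\gamma\ge3/4$. For all large $m$,

$$\left|\frac{\log(1/\varepsilon^*)}{(qs+1)^{K/s-1}-1}-b-\log\frac1\rho\right|\le18+\log\frac A{\theta^2}.$$

*Proof:* For large $m$, all these filters have $\Gamma\le A/\rho$ and satisfy the hypothesis of Proposition 2. Since $17+2\log(4/3)<18$, the expression inside the absolute value is at most $18+\log(A/\theta^2)$. By Proposition 3, it is at least $-8-\log(qs^2)\ge-6-\log A$. ∎

The formula of the introduction is the case $s=\theta=1$.

## IV. Discussion

We now place the supermarket algorithm on this scale, for mice of size one. Let $u_k$ be the limiting proportion of counters with value at least $k$. A fixed point of the dynamical system of [4] corresponds to functions $1=u_0\ge u_1\ge\dots\ge u_C\ge u_{C+1}=0$ on an interval $[0,\lambda]$ such that $u_1(\lambda)=r$ and

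$$u_k'=u_{k-1}^d-u_k^d,\qquad u_k(0)=u_{k+1}(\lambda),\qquad1\le k\le C.$$

A mouse is declared when its $d$ counters all equal $C$ after its insertion. The false positive probability at the fixed point is therefore

$$\bar\varepsilon=\frac1\lambda\int_0^\lambda\Big(u_C^d+d\,u_C^{d-1}(u_{C-1}-u_C)\Big)\,dt.$$

The following is the usual tail estimate of [5], [6], adapted to refreshments. It does not require the fixed point to be unique.

*Proposition 4:* Fix $d\ge2$ and $0<r\le1/2$. As $K=dC$ tends to infinity, every fixed point satisfies $\log(1/\bar\varepsilon)=\Theta(d^{K/d})$.

*Proof:* The functions $u_k$ are nondecreasing. Summing the equations from $k$ to $C$ gives

$$u_k(\lambda)=\int_0^\lambda(u_{k-1}^d-u_C^d)\,dt.$$

For $k=1$, this shows that $r\le\lambda\le r/(1-r^d)<1$. Hence $u_k(\lambda)\le u_{k-1}(\lambda)^d$, and $\bar\varepsilon\le d\,r^{(d-1)d^{C-1}}$.

Conversely, $u_k'\ge u_{k-1}^d-u_k$, so $u_k(t)\ge e^{-1}\int_0^tu_{k-1}^d$. With $t_k=r(1-2^{-k})/2$, it follows that

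$$u_k(t_k)\ge e^{-1}r\,2^{-k-1}\,u_{k-1}(t_{k-1})^d.$$

Thus

$$\log\frac1{u_C(t_C)}\le\sum_{k=1}^Cd^{C-k}\big(k+1+\log(e/r)\big)=O(d^C).$$

Since $t_C\le\lambda/2$, we have $\bar\varepsilon\ge u_C(t_C)^d/2$, which completes the proof. ∎

For the value $d=2$ used in [4], the exponent has order $2^{K/2}$. No choice of $d$ gives more than $3^{K/3}$. By Proposition 1, a large filter with one write per packet, cells of $O(\log K)$ bits, and bounded $\Gamma$ and $1/\gamma$ has exponent $O(2^K\log K)$. So, at equal false positive probability and for large $K$, the threshold $K$ of the two-choice algorithm can be divided by at most $2+o(1)$.

This gain needs no extra memory. With $r=1/2$ and counters of at least four bits, the filter of [4] spends about $8n$ bits or more on the $n\approx m/2$ packets between two refreshments. Take a cascade with $q=s=b=1$ and a single set of tables, erased every $n$ packets, of sizes $\lfloor4n2^{-t}\rfloor$. It uses at most $8n$ bits. Step 1 of the proof of Proposition 3 applies, with the law of large numbers in place of the factor 2. It bounds the limiting proportion of mice that reach level $t$ by $\alpha_t$, where now

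$$\alpha_0=1,\qquad\alpha_{t+1}=2^{t-2}\alpha_t^2,\qquad\text{that is,}\quad\alpha_t=2^{-(2^t+t-1)}.$$

In the limit, the false positive probability is at most $2^{-2^{K-1}}$, and a mouse makes fewer than $1.3$ reads on average. Like the algorithm of [4], this filter catches every flow with $K$ packets between two refreshments. Unlike it, it forgets a flow completely at each refreshment.

Proposition 1 also gives an analogue of the maximum load bounds of [7], [8]. Fix $q$ and $b$, and keep $\Gamma$ and $1/\gamma$ bounded. A filter that declares on average at most one of the $n$ mice must have $\varepsilon_0<(2\log n+5)/n$. Therefore

$$K\ge\frac{\log\log n}{\log(q+1)}-O(1).$$

Like the limit theorems of [4], these results concern large filters. The condition of Proposition 1 fails for $K=20$ and a window of about a million packets. Also, the cascade reads few cells on average, but a packet of an elephant may read a number of cells proportional to $K$. The best exponent when a packet sees only two cells and nothing else is not determined here. Neither is the best exponent for longer mice whose packets are interleaved.

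## V. Conclusion

In a large filter with a bounded mean number of reads per packet, the number of writes limits how fast false positives can decrease with the elephant threshold. For mice of size one, $q$ writes allow an exponent of order at most $(q+1)^K$. A cascade attains this base under ideal hashing at a small constant load. The doubly exponential decay of the supermarket algorithm is therefore the best possible type of decay in this model. With the same single write per packet, its base can be raised from $d^{1/d}$ to $2$, and no further.
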